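\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Hardness of Deterministic Obligatory-Test Scheduling\\ by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing total completion time on $m$ identical machines when each job must first pass a test that reveals its processing time. Liang and Liang proved that no deterministic online algorithm is better than $3/2$-competitive, even with unit tests. Their proof determines and integrates the lower envelope of a family of piecewise linear functions. We replace it by an observation about two jobs: if tests have unit length and integer processing times are revealed in nonincreasing order, then every pair of unequal jobs suffers an extra unit of mutual delay. Counting these pairs takes one geometric series. It gives their theorem in full, with the same constant for every $m$ and every number of job types, and with an explicit error term. A variant of the argument, applied to a harmonic instance of the kind used by Rozho\v{n} on one machine, gives a deterministic lower bound of $1.5705$ for every fixed $m$. We also give a short proof of the lifting theorem of Liang and Liang: under a fixed tie-breaking order, if 1-SORT is $\rho$-competitive on one machine and $\rho\le2$, then its ratio on $m$ machines is at most $\rho+(2-\rho)\frac{m-1}{2m}$.
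\end{abstract}

\section{Introduction}

In scheduling with obligatory tests, a job consists of a test of known length and a processing operation whose length is learned when the test ends. The model is due to Dogeas, Erlebach and Liang~\cite{DEL}. We consider it on $m$ identical machines, with all jobs present at time $0$ and with the sum of completion times as the objective.

A scheduler that has just discovered a long job faces a dilemma. If it processes the job, then shorter jobs that are still hidden must wait. If it sets the job aside, then the test has delayed other jobs without completing anything. Liang and Liang~\cite{LL} showed that additional machines do not remove this difficulty. Their main theorem concerns a dyadic family of instances with unit tests and processing times $0,1,\dots,K$. It states that, for every $m\ge1$ and $K\ge2$, this family forces every deterministic algorithm to an asymptotic ratio of at least
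\[
\frac{3(2-4^{-K})}{4-4^{-K}},
\]
which tends to $3/2$ as $K$ grows. Their proof bounds the time of the $X$-th completion by the minimum of $K+1$ piecewise linear functions of $X$. It then locates the minimum on each of a sequence of intervals, integrates it, and solves a recurrence for the offline cost.

Our purpose is to prove the same theorem without any of these steps. We apply the dilemma to two jobs at a time. For two jobs of different types, either choice wastes at least one unit of work, so it is enough to count such pairs. The complete proof consists of the standard estimates in Lemma~\ref{lem:basic}, the two cases of Lemma~\ref{lem:pair}, the counts~\eqref{eq:counts}, and a geometric series (Theorem~\ref{thm:main}). It uses no outside result and no exchange argument, and it treats all values of $m$ alike.

The remaining results in Table~\ref{tab:results} are not needed for the main theorem. We recover the three-type bound of~\cite{LL} from the same count, and obtain a larger bound from fractional processing times. We also shorten the proof of the lifting theorem of~\cite{LL} for the algorithm 1-SORT.

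\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\toprule
\textbf{Bound} & \textbf{Earlier work} & \textbf{Proved here}\\
\midrule
Lower, three types & $1.4811$, every $m$~\cite{LL} & the same (Theorem~\ref{thm:three})\\
Lower, dyadic & $3/2$, every $m$~\cite{LL} & the same (Theorem~\ref{thm:main})\\
Lower, harmonic & $1.57\ldots$, $m=1$~\cite{Roz} & $1.5705$, every $m$ (Theorem~\ref{thm:harmonic})\\
Upper, parallel 1-SORT & $\frac{2(m+\rho-1)}{m+1}$~\cite{LL} & $\rho+(2-\rho)\frac{m-1}{2m}$ (Theorem~\ref{thm:lift})\\
\bottomrule
\end{tabular}
\caption{The lower bounds concern deterministic algorithms, unit tests and fixed $m$. In the last row, $\rho\le2$ is a competitive ratio of single-machine 1-SORT, and ties are broken in a fixed order.}
\label{tab:results}
\end{table}

\subparagraph{Related Work.}
Scheduling with testing was studied in a stochastic model by Levi, Magnanti and Shaposhnik~\cite{LMS}, and in an adversarial model with optional tests by D\"urr et al.~\cite{DEMM}. For obligatory tests on one machine, the authors of~\cite{DEL} proved a deterministic lower bound of $\sqrt2$. They also proved upper bounds of $1.861$ for 1-SORT and, with unit tests, $1.585$ for a threshold rule. Buld~\cite{Buld} has since shown that the ratio of 1-SORT on one machine is exactly the golden ratio $\varphi$.

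Rozho\v{n}~\cite{Roz} determined the optimal asymptotic ratios for one machine and unit tests. They are $1.57\ldots$ for deterministic algorithms and $4/3$ for randomized ones. His deterministic lower bound comes from a harmonic construction, developed over about six pages~\cite[Section~4.2.2]{Roz}, in which decreasing positive processing times are followed by many zeros. Section~\ref{sec:harmonic} gives a self-contained treatment of such an instance on $m$ machines. We have not compared it with his argument line by line, and we claim no novelty for the instance or the constant.

The three-type and dyadic instances are those of~\cite{LL}, and revealing long jobs first is already the strategy in~\cite{DEL}. Writing total completion time as a sum of pairwise delays is a standard device~\cite{MPT}. It has been applied to testing in~\cite{LLWZ,DEL,BS,Roz,Buld}, and our notation follows~\cite{DEL}. What we add is the observation that one inequality for each pair, combined with the capacity of the machines, already gives the exact bounds of~\cite{LL}. On the algorithmic side, other transfers from one machine to several are given in~\cite{GCH,BS} for optional tests.

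\subparagraph{Paper Organization.}
Section~\ref{sec:pre} sets up the model and pairwise delays, and Section~\ref{sec:overview} outlines the arguments. The lower bounds are proved in Section~\ref{sec:LB} and the lifting theorem in Section~\ref{sec:alg}. Section~\ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subparagraph{Problem Definition.}
There are $m$ identical machines and $N$ jobs, all available at time $0$. Job $j$ has a test $\tau_j$ of known length $t_j\ge0$ and a processing operation $\pi_j$ of length $p_j\ge0$. When $\tau_j$ ends, the value $p_j$ is revealed, and from then on $\pi_j$ may be started on any machine. A machine runs one operation at a time, without preemption. The completion time $C_j$ is the time at which $\pi_j$ ends, and the cost of a schedule is $\sum_jC_j$. We call $\sigma_j:=t_j+p_j$ the size of job $j$, and put
\[
B:=\sum_j\sigma_j,\qquad P:=\sum_{i<j}\min\{\sigma_i,\sigma_j\}.
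\]

\subparagraph{Competitive Ratio.}
For a given instance, $\ALG$ is the cost of the online algorithm and $\OPT$ is the least cost of any schedule, both on $m$ machines. The algorithm is $\rho$-competitive if $\ALG\le\rho\,\OPT$ on all instances.

\subparagraph{Pairwise Delays.}
Given a schedule, let $d(i,j)$ be the amount of work done on job $i$ up to time $C_j$. The mutual delay of two distinct jobs is $D(i,j):=d(i,j)+d(j,i)$. The following two estimates are standard.

\begin{lemma}\label{lem:basic}
For every instance and every algorithm,
\[
m\,\ALG\ge B+\sum_{i<j}D(i,j)
\qquad\text{and}\qquad
m\,\OPT\le P+mB.
\]
\end{lemma}

\begin{proof}
The machines do at most $mC_j$ work up to time $C_j$, so $mC_j\ge\sigma_j+\sum_{i\ne j}d(i,j)$. Summing over $j$ gives the first inequality.

For the second, take the jobs in nondecreasing order of size and append each one, with its two operations back to back, to a least loaded machine. If the jobs taken before $j$ have total size $W_j$, then $C_j\le W_j/m+\sigma_j$. Each pair contributes its smaller size to $\sum_jW_j$, so this sum equals $P$.
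\end{proof}

\section{Overview of the Techniques}\label{sec:overview}

\subparagraph{Lower Bound.}
By Lemma~\ref{lem:basic}, we should compare the mutual delay of two jobs with the smaller of their sizes. Suppose that the longer job was tested first. If it also finishes first, the shorter job waits for all of it. Otherwise, the shorter job waits for one test and the longer job waits for all of the shorter one. With unit tests and integer sizes, the excess is at least one in both cases. In the dyadic family with large $K$, about $N^2/3$ pairs have different sizes, while $P$ is about $2N^2/3$. This is the source of the ratio $3/2$.

\subparagraph{Upper Bound.}
While a job waits in parallel 1-SORT, all $m$ machines run operations for which it also waits in single-machine 1-SORT. Its waiting time therefore shrinks by a factor of at least $m$. Comparing the two schedules directly makes the auxiliary list schedule and the batch-equivalence lemma of~\cite{LL} unnecessary.

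\section{Lower Bounds}\label{sec:LB}

In this section all tests have length $1$, and we fix a deterministic algorithm. The adversary chooses numbers $p_1\ge p_2\ge\dots\ge p_N\ge0$ and answers the $i$-th completed test with $p_i$, ordering simultaneous completions arbitrarily. We give the name $i$ to the job that receives $p_i$. Since the algorithm is deterministic, it produces the same schedule when the resulting instance is fixed in advance. For $i<j$, we have $\sigma_i\ge\sigma_j$, and the test of $i$ is complete by time $C_j$.

\begin{lemma}\label{lem:pair}
Suppose that $p_1,\dots,p_N$ are integers, and let $Q$ be the number of pairs $i<j$ with $p_i\ne p_j$. Then
\[
\frac{\ALG}{\OPT}\ge\frac{P+B+Q}{P+mB}.
\]
\end{lemma}

\begin{proof}
Let $i<j$.
\begin{itemize}
\item If $C_i\le C_j$, then $D(i,j)\ge d(i,j)=\sigma_i$.
\item If $C_i>C_j$, then $d(j,i)=\sigma_j$ and $d(i,j)\ge1$, so $D(i,j)\ge\sigma_j+1$.
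\end{itemize}
Thus $D(i,j)\ge\min\{\sigma_i,\sigma_j+1\}$. This minimum is $\sigma_j$ if $p_i=p_j$, and $\sigma_j+1$ otherwise. Hence $\sum_{i<j}D(i,j)\ge P+Q$, and Lemma~\ref{lem:basic} gives the claim.
\end{proof}

Suppose now that the processing times lie in $\{0,\dots,K\}$. Call $p_j$ the type of job $j$, and let $a_k$ be the number of jobs of type at least $k$. Then
\begin{equation}\label{eq:counts}
B=\sum_{k=0}^Ka_k,\qquad
P=\sum_{k=0}^K\binom{a_k}{2},\qquad
Q=\sum_{k=1}^K(a_{k-1}-a_k)\,a_k.
\end{equation}
Indeed, the first sum counts a job of type $r$ exactly $r+1$ times, and the second does the same for a pair whose smaller type is $r$. The third pairs each job of type $k-1$ with each job of a larger type.

\subsection{The Three-type Bound}

As a first example we recover \cite[Theorem~4.1]{LL}. The condition $\alpha\le\beta$ imposed there is not needed.

\begin{theorem}\label{thm:three}
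Fix $m\ge1$ and $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Let the adversary reveal $\lfloor\alpha N\rfloor$ jobs of type $2$, then $\lfloor\beta N\rfloor$ jobs of type $1$, and then jobs of type $0$. For every deterministic algorithm,
\[
\liminf_{N\to\infty}\frac{\ALG}{\OPT}\ge
\frac{\frac12+\alpha+\beta-\frac12\beta^2}{\frac12+\alpha^2+\alpha\beta+\frac12\beta^2}.
\]
The right-hand side exceeds $1.4811$ at $\alpha=0.1939$, $\beta=0.2873$.
\end{theorem}

\begin{proof}
By~\eqref{eq:counts}, we have $B=O(N)$ and
\[
\frac{P}{N^2}\to\frac{1+(\alpha+\beta)^2+\alpha^2}{2},\qquad
\frac{Q}{N^2}\to(1-\alpha-\beta)(\alpha+\beta)+\alpha\beta.
\]
The first limit is the stated denominator, and the two limits add up to the stated numerator. Apply Lemma~\ref{lem:pair}.
\end{proof}

\subsection{The Dyadic Bound of \texorpdfstring{$3/2$}{3/2}}

We turn to the main theorem, \cite[Theorem~4.4]{LL}.

\begin{definition}[Dyadic family~\cite{LL}]
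Let $N=nm$. The adversary reveals $2^{-K}N$ jobs of type $K$, followed by $2^{-(k+1)}N$ jobs of type $k$ for $k=K-1,\dots,0$. If these numbers are not integers, they are rounded so that their sum remains $N$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
For all integers $m,K\ge1$, every deterministic online algorithm satisfies
\[
\liminf_{n\to\infty}\frac{\ALG}{\OPT}\ge\frac{3(2-4^{-K})}{4-4^{-K}}
\]
on the dyadic family. More precisely, whenever $2^K$ divides $N$,
\[
\frac{\ALG}{\OPT}\ge\frac{3(2-4^{-K})}{4-4^{-K}+12/n}.
\]
Consequently, for every $m$, no deterministic algorithm has a competitive ratio below $3/2$, even asymptotically and with unit tests.
\end{theorem}

\begin{proof}
Put $s:=\sum_{k=1}^K4^{-k}=(1-4^{-K})/3$, and suppose that $2^K$ divides $N$. Then $a_k=2^{-k}N$, and so $a_{k-1}-a_k=a_k$. By~\eqref{eq:counts},
\[
B\le2N,\qquad P+\frac B2=\frac{1+s}{2}\,N^2,\qquad Q=sN^2.
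\]
Lemma~\ref{lem:pair} now gives
\[
\frac{\ALG}{\OPT}\ge\frac{\frac{1+s}{2}N^2+sN^2}{\frac{1+s}{2}N^2+2mN}
=\frac{1+3s}{1+s+4/n}
=\frac{3(2-4^{-K})}{4-4^{-K}+12/n}.
\]
For other $N$, with $m$ and $K$ fixed, rounding changes each $a_k$ by $O(1)$. It therefore changes the sums in~\eqref{eq:counts} by $O(N)$, which does not affect the limit. The last claim follows by letting $K\to\infty$.
\end{proof}

\subsection{A Harmonic Bound Above \texorpdfstring{$3/2$}{3/2}}\label{sec:harmonic}

So far, a job has earned the extra unit only against later jobs that are shorter by at least one. In fact it suffices that the later jobs are shorter by one on average. This leads to a harmonic instance, as in~\cite{Roz}.

\begin{theorem}\label{thm:harmonic}
Fix $m\ge1$ and $0<z<1$. For every deterministic algorithm there are instances with $N$ jobs and unit tests on which
\[
\liminf_{N\to\infty}\frac{\ALG}{\OPT}\ge1+\frac{2(1-z^2)}{1+z^2-2\ln z}.
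\]
The right-hand side exceeds $1.5705$ at $z=0.47$.
\end{theorem}

\begin{proof}
Let $Z:=\lceil zN\rceil$, and write $\mu_r$ for the mean of the last $r$ processing times. Set the last $Z$ processing times to $0$, and define $p_{N-r}:=1+\mu_r$ for $r=Z,\dots,N-1$ in turn. For these $r$ we have $\mu_{r+1}=\mu_r+\frac1{r+1}$. Hence $p_1\ge\dots\ge p_N$, and $\mu_r=\ln\frac{r}{zN}+O(1/N)$ for $r\ge Z$. It follows that $B=O(N)$ and
\[
\frac{P}{N^2}=\frac1{N^2}\sum_{r=1}^{N-1}r(1+\mu_r)
\;\to\;\frac12+\int_z^1x\ln\frac xz\,dx=\frac{1+z^2-2\ln z}{4}.
\]

Fix $i\le N-Z$, and let $q\ge i$ be the number of tests completed by time $C_i$. If $i<j\le q$, then the tests of $i$ and $j$ are both complete by time $\min\{C_i,C_j\}$, so $D(i,j)\ge\sigma_j+1$. If $j>q$, then $C_j>C_i$, so $D(i,j)\ge\sigma_i=\sigma_j+(p_i-p_j)$. The numbers $p_i-p_j$ for $j>i$ are nondecreasing in $j$ and have mean $1$, so the last $N-q$ of them sum to at least $N-q$. Therefore
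\[
\sum_{j>i}\bigl(D(i,j)-\sigma_j\bigr)\ge(q-i)+(N-q)=N-i.
\]
All other pairs $i<j$ satisfy $D(i,j)\ge\sigma_j$. Thus
\[
\sum_{i<j}D(i,j)\ge P+\sum_{r=Z}^{N-1}r=P+\frac{1-z^2}{2}N^2-O(N),
\]
and Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\section{Algorithm}\label{sec:alg}

Test times are now arbitrary. Order the $2N$ operations by length, and resolve ties by a fixed order of the operations that does not depend on $m$. Write $\prec$ for the resulting strict total order. An operation is \emph{waiting} if it has been released but not started. All tests are released at time $0$.

\subparagraph{Parallel 1-SORT.}
The algorithm of~\cite{LL} acts in rounds, one at time $0$ and one whenever operations complete. In a round, it first releases $\pi_j$ for each test $\tau_j$ that has just ended. It then starts waiting operations in the order $\prec$, until no machine is idle or no operation is waiting. An operation of length zero causes a further round at the same time. For $m=1$ this is the algorithm 1-SORT of~\cite{DEL}.

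\begin{theorem}\label{thm:lift}
Let $1\le\rho\le2$, and assume that single-machine 1-SORT is $\rho$-competitive on a class of instances. On the same class, and with the same tie-breaking order, parallel 1-SORT on $m$ machines has competitive ratio at most
\[
\rho+(2-\rho)\frac{m-1}{2m}\;\le\;\frac{2(m+\rho-1)}{m+1}.
\]
\end{theorem}

The right-hand side is the bound of~\cite{LL}. Since 1-SORT is $\varphi$-competitive on one machine~\cite[Theorem~11]{Buld}, the theorem gives a ratio below $1+\varphi/2<1.81$ for all $m$.

The first lemma rests on the fact that each release frees a machine. This idea comes from the prefix-clean invariant of~\cite{LL}. We apply it to the algorithm itself instead of an auxiliary schedule.

\begin{lemma}\label{lem:order}
If, at the end of a round, an operation $b$ has been started and an operation $o$ is waiting, then $b\prec o$.
\end{lemma}

\begin{proof}
Call an operation small if it precedes $b$ in $\prec$. No small operation is waiting at the end of the round that starts $b$. Suppose that none is waiting at the end of some round. Each small operation released in the next round comes from its own test, which has just freed a machine. Small operations are served first, so all of them start. The claim follows by induction.
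\end{proof}

Let $C_j^{(m)}$ be the completion time of job $j$ under parallel 1-SORT on $m$ machines.

\begin{lemma}\label{lem:wait}
Every job $j$ satisfies $m\bigl(C_j^{(m)}-\sigma_j\bigr)\le C_j^{(1)}-\sigma_j$.
\end{lemma}

\begin{proof}
On $m$ machines, the operations of $j$ wait for a total time of $C_j^{(m)}-\sigma_j$. Consider a moment between rounds at which an operation $o$ of $j$ is waiting. All $m$ machines are then running operations of other jobs. Let $b$ be one of them, and let $k$ be its job. Lemma~\ref{lem:order} gives $b\prec o$ and $\tau_k\prec o$, where possibly $b=\tau_k$.

On one machine, either $\tau_k$ or $b$ is available in every round until $b$ starts. Hence $b$ runs before $o$ there. So all the work done on $m$ machines while $j$ waits belongs to operations of other jobs that run before $\pi_j$ on one machine. These operations have total length $C_j^{(1)}-\sigma_j$.
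\end{proof}

We also need the bound of Eastman, Even and Isaacs~\cite{EEI}. We include the standard mean-busy-time proof, which allows the two operations of a job to be separated.

\begin{lemma}\label{lem:eei}
Every instance satisfies $m\,\OPT\ge P+\frac{m+1}{2}B$.
\end{lemma}

\begin{proof}
We may discard jobs of size zero. In an optimal schedule, let $M_j$ be the integral of $t$ over the times $t$ at which job $j$ runs. These times form a subset of $[0,C_j]$ of measure $\sigma_j$, so $M_j\le\sigma_j(C_j-\sigma_j/2)$. Work is done at rate at most $m$, so every set $S$ of jobs satisfies
\[
\sum_{j\in S}\sigma_j\Bigl(C_j-\frac{\sigma_j}{2}\Bigr)\ge\sum_{j\in S}M_j\ge\frac1{2m}\Bigl(\sum_{j\in S}\sigma_j\Bigr)^2.
\]
Take $S=\{j:\sigma_j\le x\}$ and integrate against $dx/x^2$ over $x>0$. This gives
\[
\OPT-\frac B2\ge\frac1{2m}\sum_{i,j}\frac{\sigma_i\sigma_j}{\max\{\sigma_i,\sigma_j\}}=\frac{2P+B}{2m}.\qedhere
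\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
What remains is a standard combination of bounds; compare~\cite{GCH,BS}. By Lemma~\ref{lem:basic}, the single-machine optimum is at most $P+B$. Summing Lemma~\ref{lem:wait} over all jobs therefore gives
\[
m\,\ALG\le\rho(P+B)+(m-1)B
=\rho\Bigl(P+\frac{m+1}{2}B\Bigr)+\frac{(2-\rho)(m-1)}{2}\,B.
\]
Apply Lemma~\ref{lem:eei} to the first term and $B\le\OPT$ to the second, and divide by $m$. The comparison with the bound of~\cite{LL} follows from $2m\ge m+1$ and
$\frac{2(m+\rho-1)}{m+1}=\rho+(2-\rho)\frac{m-1}{m+1}$.
\end{proof}

\section{Conclusion}\label{sec:con}

The deterministic lower bound of $3/2$ for obligatory testing follows from a statement about two jobs. Against the dyadic adversary, each pair of different types suffers an extra unit of delay, and the number of machines enters only through the two estimates of Lemma~\ref{lem:basic}.

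For every fixed $m$, Theorems~\ref{thm:harmonic} and~\ref{thm:lift}, together with Buld's single-machine bound, place the optimal deterministic ratio between $1.5705$ and $1.81$. We leave its exact value open. Our lower bounds use unit tests and far more jobs than machines. It would be interesting to know whether unequal tests, or a number of jobs comparable to $m$, force a larger ratio.

\end{document}
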